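\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Convex Restriction and Robust Feasibility from Odd-Degree Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convex restriction theorem of Lee, Turitsyn and Slotine, which certifies that a system of nonlinear constraints is feasible under uncertainty. The original proof invokes Brouwer's fixed point theorem, and that theorem is itself a special case of the statement being proved. We replace it by two elementary steps. First, a polynomial system $y_i^d=F_i(y)$ with $d$ odd and $\deg F_i<d$ has a real solution, because a real matrix of odd order has a real eigenvalue. Second, as $d$ grows, the odd powers act as the walls of a box. Together with Weierstrass approximation, these steps prove the theorem for arbitrary continuous constraints and arbitrary uncertainty sets.
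\end{abstract}

\section{Introduction}
A decision constrained by nonlinear equations is usable only if the equations can still be solved once the uncertain data are revealed. Consider the robust optimization problem
\begin{equation}\label{eqn:problem}
\begin{aligned}
\underset{u}{\text{minimize}}\quad & f_0(u)\\
\text{subject to}\quad & \forall w\in\mathcal{W},\ \exists\,x,\quad f(x,u,w)=0,\quad h(x,u,w)\leq0.
\end{aligned}
\end{equation}
Here $u\in\mathbf{R}^m$ is the explicit variable, $x\in\mathbf{R}^n$ is the implicit variable, and $\mathcal{W}\subseteq\mathbf{R}^r$ is the uncertainty set. The functions $f$ and $h$ are continuous, with values in $\mathbf{R}^n$ and $\mathbf{R}^s$. The constraints with $w$ held fixed are called nominal.

The main result of Lee, Turitsyn and Slotine \cite{LTS} is a sufficient condition for the feasibility of $u$, called the \textit{convex restriction}. It has a nominal form \cite[Theorem 2]{LTS}, which goes back to Lee, Nguyen, Dvijotham and Turitsyn \cite{LNDT}, and a robust form \cite[Theorem 3]{LTS}. Both papers show that a certain map sends a polytope into itself and then cite Brouwer's theorem. That reduction is short, but the citation carries the whole difficulty: Example \ref{ex:brouwer} recovers Brouwer's theorem on a cube from the nominal form by a substitution. A complete proof must therefore be measured against the reduction together with a proof of Brouwer's theorem.

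The simplest such proofs known to us are of two kinds. The combinatorial ones, such as Kulpa's \cite{Kulpa} (see also \cite{Mueger,TS}), divide a cube into simplices, determine which simplices are adjacent, and count labeled faces by induction on the dimension. The analytic ones \cite{Milnor,Rogers,Lax} pass to a smooth map, construct a retraction or a vector field, and integrate a Jacobian determinant. A recent proof \cite{Yang} uses Sard's theorem and the classification of one-dimensional manifolds instead.

This paper needs none of these constructions. Its existence argument consists of Lemmas \ref{lemma:odd} and \ref{lemma:cube}, each proved in two short paragraphs. Beyond basic algebra and compactness, it uses only the following facts:
\begin{enumerate}
\item[(a)] a linear operator on a real vector space of odd dimension has a real eigenvalue;
\item[(b)] a continuous real function on a cube is a uniform limit of polynomials (Weierstrass).
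\end{enumerate}
No result of \cite{LTS} or \cite{LNDT} is assumed.

Section \ref{sec:prelim} fixes the representation of the constraints, proves the two lemmas, and relates them to earlier algebraic work. Section \ref{sec:cvxrs} proves the nominal theorem. Section \ref{sec:robust} proves the robust theorem and its version for separable uncertainty. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Decomposed Representation}
Following \cite{LTS}, we write the constraints as
\[
f(x,u,w)=M\psi(Cx,u,w),\qquad h(x,u,w)=L\psi(Cx,u,w),
\]
where $\psi(z,u,w)\in\mathbf{R}^p$ is continuous, $M\in\mathbf{R}^{n\times p}$, $L\in\mathbf{R}^{s\times p}$ and $C\in\mathbf{R}^{q\times n}$. Inequalities between vectors are read entrywise. For a matrix $K$, the matrices $K^+$ and $K^-$ have entries $\max\{K_{ij},0\}$ and $\min\{K_{ij},0\}$, and $K_i$ is the $i$th row. Thus
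\begin{equation}\label{eqn:interval}
a^\ell\leq a\leq a^u\quad\Longrightarrow\quad Ka\leq K^+a^u+K^-a^\ell.
\end{equation}

\subsection{Equations of Odd Degree}
The first lemma extends to several variables the fact that a real polynomial of odd degree has a real root.

\begin{lemma}{(Real Solvability)}\label{lemma:odd}
Let $d$ be odd, and let $F_1,\ldots,F_q\in\mathbf{R}[y_1,\ldots,y_q]$ have total degree less than $d$. Then the system $y_i^d=F_i(y)$, $i=1,\ldots,q$, has a solution in $\mathbf{R}^q$.
\end{lemma}
\begin{proof}
Put $E_i=y_i^d-F_i$ and consider the products
\[
\prod_{i=1}^q y_i^{a_i}E_i^{k_i}=\prod_{i=1}^q y_i^{a_i+dk_i}+\text{terms of lower total degree},\qquad 0\leq a_i<d,\quad k_i\geq0.
\]
Every monomial is the leading term of exactly one product, so the products form a basis of $\mathbf{R}[y]$. Multiplication by $E_i$ raises $k_i$ by one, so the ideal $J=(E_1,\ldots,E_q)$ is the span of the products with $k\neq0$. Hence $\mathbf{R}[y]/J$ has dimension $d^q$, which is odd.

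Among the quotient rings of $\mathbf{R}[y]/J$ of odd dimension, let $V$ have the least dimension. Multiplication by $y_i$ on $V$ has a real eigenvalue $\lambda_i$. The kernel and the image of multiplication by $y_i-\lambda_i$ are ideals of $V$ whose dimensions add up to $\dim V$. One of them has even dimension, so the quotient by it has odd dimension, and by minimality that ideal is zero. The kernel is not zero, so the image is. Thus $y_i=\lambda_i$ in $V$ for every $i$. It follows that $E_i(\lambda)=E_i(y)=0$ in $V$, and since $V\neq0$, the real number $E_i(\lambda)$ is zero.
\end{proof}

The statement of Lemma \ref{lemma:odd} is not new. After homogenization it is a case of Behrend's theorem that $q$ real forms of odd degree in $q+1$ variables have a common nontrivial real zero \cite{Behrend}. The count $d^q$ and the use of multiplication operators are standard in computational algebra \cite{CLO}, and the choice between kernel and image is adapted from Derksen's argument for commuting matrices \cite{Derksen}.

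\subsection{Odd Powers as Box Constraints}
For large odd $d$, the function $t^d$ is nearly zero inside $(-1,1)$ and very large in absolute value outside $[-1,1]$. The next lemma records what remains of Lemma \ref{lemma:odd} in the limit.

\begin{lemma}{(Saturation)}\label{lemma:cube}
For every continuous $F:[-1,1]^q\rightarrow\mathbf{R}^q$ there is $y\in[-1,1]^q$ such that
\begin{equation}\label{eqn:saturation}
y_iF_i(y)=\lvert F_i(y)\rvert,\qquad i=1,\ldots,q.
\end{equation}
In other words, $y_i=1$ if $F_i(y)>0$, and $y_i=-1$ if $F_i(y)<0$.
\end{lemma}
\begin{proof}
Suppose first that the $F_i$ are polynomials of degree at most $\kappa$. Choose $c\geq1$ with $\lvert F_i(y)\rvert\leq c\max\{1,\lVert y\rVert_\infty\}^\kappa$ on $\mathbf{R}^q$ for all $i$. For each odd $d>\kappa$, let $y^{(d)}$ be a solution from Lemma \ref{lemma:odd}, and put $\rho_d=\max\{1,\lVert y^{(d)}\rVert_\infty\}$. The equations give $\rho_d^d\leq c\rho_d^\kappa$, so $\rho_d\rightarrow1$. Hence a subsequence of $y^{(d)}$ converges to some $y\in[-1,1]^q$. If $F_i(y)\neq0$, then along this subsequence
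\[
y_i^{(d)}=\sqrt[d]{F_i(y^{(d)})}\longrightarrow\operatorname{sign}F_i(y),
\]
which proves \eqref{eqn:saturation}.

For continuous $F$, take polynomial maps converging to $F$ uniformly on the cube, and for each of them a point satisfying \eqref{eqn:saturation}. A subsequence of these points converges, and \eqref{eqn:saturation} passes to the limit.
\end{proof}

The conclusion is the Hartman--Stampacchia theorem for a cube \cite{HS}, which is normally deduced from Brouwer's theorem. The term $y_i^d$ plays the familiar role of a penalty.

The closest earlier proofs are the algebraic proofs of the Borsuk--Ulam theorem \cite{Knebusch,AP,Pfister}; see \cite{GPV,Sjogren} for expositions. The idea of combining polynomial approximation with odd degree comes from that line of work, which also yields Brouwer's theorem. In the account of \cite{GPV}, one first treats general systems of odd forms by means of Hilbert functions and multiplicities. Brouwer's theorem then requires a further deduction from Borsuk--Ulam. Prescribing the leading terms $y_i^d$ removes both stages: the dimension count becomes a change of basis, and the limit in $d$ gives the boundary condition directly. We have not seen this shortcut elsewhere.

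\section{Convex Restriction}\label{sec:cvxrs}
In this section $u$ and $w$ are fixed, and $w$ is omitted from the notation. The definitions are those of \cite{LTS}.

\subsection{Fixed Point Representation}
Let $\Lambda\in\mathbf{R}^{p\times q}$ be any matrix for which $M\Lambda C$ is invertible, and set
\[
g(z,u)=\psi(z,u)-\Lambda z,\qquad G(z)=-(M\Lambda C)^{-1}Mg(z,u).
\]
Then $f(x,u)=M\Lambda C\,(x-G(Cx))$, so $f(x,u)=0$ exactly when $x=G(Cx)$. For $z^u,z^\ell\in\mathbf{R}^q$, define
\[
A=\begin{bmatrix}C\\-C\end{bmatrix},\qquad b=\begin{bmatrix}z^u\\-z^\ell\end{bmatrix},\qquad \mathcal{P}(b)=\{x\mid Ax\leq b\},\qquad K=-A(M\Lambda C)^{-1}M.
\]
Since $Kg(z,u)=AG(z)$, the inequality $Kg(z,u)\leq b$ says that $G(z)\in\mathcal{P}(b)$.

\subsection{Bounds over Intervals}
The restriction is written in terms of vectors $g^\ell_\mathcal{P},g^u_\mathcal{P},\psi^\ell_\mathcal{P},\psi^u_\mathcal{P}\in\mathbf{R}^p$ that depend on $(u,b)$. We need only the following property of these vectors.

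\begin{condition}\label{cond:bounds}
There is a nonempty compact convex set $Z\subseteq\mathbf{R}^q$ containing $C\mathcal{P}(b)$ such that
\[
g^\ell_\mathcal{P}\leq g(z,u)\leq g^u_\mathcal{P},\qquad \psi^\ell_\mathcal{P}\leq\psi(z,u)\leq\psi^u_\mathcal{P},\qquad\forall z\in Z.
\]
\end{condition}

In \cite{LTS}, each entry of $g$ and $\psi$ lies between a concave under-estimator and a convex over-estimator. The bounds are obtained from these estimators in two ways, and both satisfy Condition \ref{cond:bounds}.
\begin{enumerate}
\item[(i)] \textit{Extrema over the polytope.} The bounds are the minima and maxima of the estimators over $C\mathcal{P}(b)$, which presupposes that $\mathcal{P}(b)$ is nonempty. Take $Z=C\mathcal{P}(b)$, the intersection of the box $\{z\mid z^\ell\leq z\leq z^u\}$ with the range of $C$.
\item[(ii)] \textit{Vertex tracking.} The bounds are imposed on the estimators at the points with $z_i\in\{z_i^\ell,z_i^u\}$ for all $i$. Take $Z$ to be the convex hull of these points. An upper bound on a convex function extends from a set to its convex hull, and so does a lower bound on a concave function.
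\end{enumerate}

\subsection{Solvability and Feasibility}

\begin{lemma}{(Solvability)}\label{lemma:solvable}
Let $Z\supseteq C\mathcal{P}(b)$ be nonempty, compact and convex. If $Kg(z,u)\leq b$ for all $z\in Z$, then $f(x,u)=0$ for some $x\in\mathcal{P}(b)$.
\end{lemma}
\begin{proof}
Let $\pi(z)$ be the point of $Z$ nearest to $z$. It is unique by convexity, and hence continuous in $z$ by compactness. For $y\in[-1,1]^q$, put
\[
z_i(y)=\frac{1+y_i}{2}\,z_i^u+\frac{1-y_i}{2}\,z_i^\ell,\qquad x(y)=G(\pi(z(y))),\qquad F(y)=Cx(y)-z(y).
\]
Take $y$ from Lemma \ref{lemma:cube} and write $x=x(y)$. By hypothesis $x\in\mathcal{P}(b)$, that is, $z^\ell\leq Cx\leq z^u$. If $F_i(y)>0$, then $y_i=1$ and $(Cx)_i>z_i^u$. If $F_i(y)<0$, then $y_i=-1$ and $(Cx)_i<z_i^\ell$. Both are impossible, so $z(y)=Cx$. This point lies in $Z$ and is fixed by $\pi$. Therefore $x=G(Cx)$.
\end{proof}

\begin{theorem}{(Nominal Feasibility; \cite[Theorem 2]{LTS})}\label{thm:nominal}
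Suppose that $b\in\mathbf{R}^{2q}$ satisfies
\begin{equation}\label{eqn:nominal}
K^+g^u_\mathcal{P}+K^-g^\ell_\mathcal{P}\leq b,\qquad L^+\psi^u_\mathcal{P}+L^-\psi^\ell_\mathcal{P}\leq0,
\end{equation}
with bounds as in Condition \ref{cond:bounds}. Then some $x\in\mathcal{P}(b)$ satisfies $f(x,u)=0$ and $h(x,u)\leq0$.
\end{theorem}
\begin{proof}
By \eqref{eqn:interval} and \eqref{eqn:nominal}, $Kg(z,u)\leq b$ and $L\psi(z,u)\leq0$ on $Z$. Lemma \ref{lemma:solvable} gives $x\in\mathcal{P}(b)$ with $f(x,u)=0$. Since $Cx\in Z$, also $h(x,u)=L\psi(Cx,u)\leq0$.
\end{proof}

The following example justifies the claim in the introduction that Brouwer's theorem is contained in the statement. It is not used in any proof.

\begin{example}{(Fixed Points on a Cube)}\label{ex:brouwer}
Let $T$ be a continuous map of $[-1,1]^n$ into itself, extended to $\mathbf{R}^n$ by clipping each coordinate of its argument. With $u$ scalar, take
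\[
\psi(z,u)=z-u^2T(z),\qquad M=C=\Lambda=I,\qquad L=0.
\]
Then $g_k=-u^2T_k(z)$ has the estimators $\pm u^2$, and $\psi_k$ has the estimators $z_k\pm u^2$. At the nominal solution $(x,u)=(0,0)$, the Jacobian $\nabla_xf$ is $I$ and the estimators are tight in value and gradient, as \cite{LTS} requires. Condition \eqref{eqn:nominal} reduces to $u^2\leq b_i$ for all $i$. For $u=1$ and $b=(1,\ldots,1)^T$, the theorem gives $x=T(x)$.
\end{example}

\section{Convex Restriction under Uncertainty}\label{sec:robust}
Theorem \ref{thm:nominal} makes no reference to a nominal point or to tightness of the estimators. It can therefore be applied to each realization of the uncertainty separately.

\subsection{General Nonlinear Constraints}
Let $g(z,u,w)=\psi(z,u,w)-\Lambda z$. Let $g^\ell_\mathcal{PW},g^u_\mathcal{PW},\psi^\ell_\mathcal{PW},\psi^u_\mathcal{PW}$ be bounds that satisfy Condition \ref{cond:bounds} for every $w\in\mathcal{W}$. The bounds in \cite{LTS} are of this kind by (ii), since they come from vertex tracking with estimators valid for all $w\in\mathcal{W}$.

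\begin{theorem}{(Robust Feasibility; \cite[Theorem 3]{LTS})}\label{thm:robust}
Let $\mathcal{W}\subseteq\mathbf{R}^r$ be arbitrary, and suppose that $b\in\mathbf{R}^{2q}$ satisfies
\[
K^+g^u_\mathcal{PW}+K^-g^\ell_\mathcal{PW}\leq b,\qquad L^+\psi^u_\mathcal{PW}+L^-\psi^\ell_\mathcal{PW}\leq0.
\]
Then for every $w\in\mathcal{W}$ there is $x\in\mathcal{P}(b)$ with $f(x,u,w)=0$ and $h(x,u,w)\leq0$.
\end{theorem}
\begin{proof}
Fix $w\in\mathcal{W}$ and apply Theorem \ref{thm:nominal} to $\psi(\cdot,\cdot,w)$.
\end{proof}

\subsection{Separable Constraints}
Suppose now that $\mathcal{W}$ is nonempty and
\[
f(x,u,w)=M[\psi(Cx,u)+\alpha(u,w)],\qquad h(x,u,w)=L[\psi(Cx,u)+\beta(u,w)].
\]
The robust counterpart in \cite{LTS}, modeled on \cite{BHV}, uses the support function and the concave conjugate,
\[
\delta^*(v\mid\mathcal{W})=\sup_{w\in\mathcal{W}}v^Tw,\qquad \varphi_*(u,v)=\inf_{w\in\mathbf{R}^r}\{v^Tw-\varphi(u,w)\}.
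\]

\begin{theorem}{(Separable Uncertainty; \cite[Theorem 4]{LTS})}\label{thm:separable}
For any vectors $v_i,v_j'\in\mathbf{R}^r$, put
\[
\xi_i=\delta^*(v_i\mid\mathcal{W})-[K_i\alpha]_*(u,v_i),\qquad \zeta_j=\delta^*(v_j'\mid\mathcal{W})-[L_j\beta]_*(u,v_j').
\]
Suppose that $b\in\mathbf{R}^{2q}$ satisfies
\[
K^+g^u_\mathcal{P}+K^-g^\ell_\mathcal{P}+\xi\leq b,\qquad L^+\psi^u_\mathcal{P}+L^-\psi^\ell_\mathcal{P}+\zeta\leq0,
\]
with bounds as in Condition \ref{cond:bounds}. Then for every $w\in\mathcal{W}$ there is $x\in\mathcal{P}(b)$ with $f(x,u,w)=0$ and $h(x,u,w)\leq0$.
\end{theorem}
\begin{proof}
Fix $w\in\mathcal{W}$. Directly from the definitions,
\[
K_i\alpha(u,w)=v_i^Tw-\bigl(v_i^Tw-K_i\alpha(u,w)\bigr)\leq\xi_i,
\]
and likewise $L_j\beta(u,w)\leq\zeta_j$. By \eqref{eqn:interval}, $K(g+\alpha)\leq b$ and $L(\psi+\beta)\leq0$ on $Z$. Lemma \ref{lemma:solvable}, with $\psi+\alpha$ in place of $\psi$, gives $x\in\mathcal{P}(b)$ with $f(x,u,w)=0$. Since $Cx\in Z$, also $h(x,u,w)\leq0$.
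\end{proof}

This proof does not need Fenchel duality, or the linearity, concavity and convexity assumptions that \cite{LTS} places on $\alpha$, $\beta$ and $\mathcal{W}$.

\begin{remark}{(Additive Uncertainty)}
Let $\alpha=Bw$, $\beta=Dw$ and $\mathcal{W}=\{w\mid\lVert w-w^{(0)}\rVert\leq\gamma\}$. The choices $v_i=(K_iB)^T$ and $v_j'=(L_jD)^T$ give
\[
\xi_i=K_iBw^{(0)}+\gamma\lVert K_iB\rVert_*,\qquad \zeta_j=L_jDw^{(0)}+\gamma\lVert L_jD\rVert_*,
\]
where $\lVert\cdot\rVert_*$ is the dual norm. For the Euclidean ball this is \cite[Corollary 2]{LTS}. For the $\infty$-norm ball, the table in that corollary should have the $1$-norm in place of the $\infty$-norm.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}
We have proved the nominal, robust and separable feasibility theorems of \cite{LTS} for all continuous basis functions, with either construction of the bounds. The interval estimate \eqref{eqn:interval} and the fixed point form are taken unchanged from \cite{LNDT,LTS}. The simplification lies in the existence of the implicit variable, which now follows from a change of basis, a real eigenvalue and two limits. The convergence analysis of the sequential algorithm in \cite{LTS} is a separate matter and is not treated here.

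\end{document}
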